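# HINDSIGHT COMPARISONS AS REWARD: GOAL-REACHING GUARANTEES AT EVERY DISCOUNT FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On sparse-reward tasks, the fine-tuning method ANCOR is supervised by a teacher who prefers the clip whose episode goes on to succeed sooner. These labels come from no fixed reward, because they depend on the learner's own later actions. We ask how slow a policy can be when it is optimal for the reward learned from its own labels. The answer depends on how the fitted Bradley-Terry model is turned into a reward. If its logits are rescaled and shifted, the policy can be arbitrarily slow on a three-state task, for every scale and offset. Suppose instead that each step is charged its predicted probability of losing to a random stored step. Then, in every finite MDP and at every discount factor $\gamma$, the faster of two independent episodes takes at most $T^*+\min\{T^*,1/(1-\gamma)\}$ steps in expectation, where $T^*$ is the optimal expected time. The factor two and the resulting square-root tail bound are sharp. By contrast, the policy that is optimal for the true discounted reward can be exponentially slow. We also determine which transformations of the losing probability preserve a constant factor, and give an algorithm that attains the factor two.

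## 1 INTRODUCTION

Preference-based reinforcement learning usually assumes that a labeler ranks clips by the reward they contain. When rewards are sparse, most clips contain none. ANCOR (Anonymous, 2027) therefore uses a different teacher on AntMaze and Adroit, which make up half of its tasks. This teacher looks past the end of each clip and scores it by the time remaining until success (their Eq. C.4). A Bradley-Terry model is fit to the comparisons, and an affine *critic gauge* converts its logits into a reward.

We call these labels *hindsight comparisons*. A state can lose comparisons merely because the current policy handles it badly, and the learned reward then steers the policy away from it. A slow policy may thus generate the labels that justify it. Two questions follow.

**How slow can the learner remain?** The teacher reveals which clip finishes first, but never by how much. The learner's horizon $1/(1-\gamma)$ may also be much shorter than the task. We show that the replay buffer compensates for both. Each episode contributes one step for every remaining time up to its length, so comparison with a random stored step measures time on a scale set by the policy itself.

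**Which gauge preserves this information?** We show that no affine function of the logits does. The quantity to use is the *loss rate*, the predicted probability of losing to a random stored step. It comes from the same fitted model and needs no further labels. Its scale is free, but its offset must be zero.

**Contributions and results.** We prove (i) a sharp guarantee for every policy that is optimal for its own loss rate, with no dependence on the size of the MDP (Theorem 3.1); (ii) the same factor for an explicit algorithm (Theorem 3.2); (iii) extensions to abstaining teachers, longer clips and failed episodes (Proposition 3.1); and (iv) the failure of every affine gauge on the logits, with a characterization of the safe gauges on the loss rate (Theorems 4.1 and 4.2).

### 1.1 Related Work

The closest work is dynamical distance learning (Hartikainen et al., 2020), which uses the policy's measured time-to-goal as a per-step cost and converges to shortest paths under determinism assumptions. We allow arbitrary stochastic dynamics and use comparisons. Our factor two is false for measured times (Proposition 4.1). That value estimates placed in the reward can substitute for a long horizon is known from Efroni et al. (2018) and Cheng et al. (2021). Knox et al. (2024) study the optimal advantage used as a reward, and Yu (2026) builds advantage estimates from comparisons.

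Siththaranjan et al. (2024) show that a Bradley-Terry fit with hidden context orders alternatives by Borda count, and that comparisons cannot identify expected utility in general. The first-order condition in our Lemma 3.1 is the one behind their result. Using win rates in place of logits is due to Azar et al. (2024), Munos et al. (2024) and Swamy et al. (2024). Winning most comparisons between whole episodes gives no time guarantee, since a policy may be slightly faster 51% of the time and arbitrarily slow otherwise. Gölz et al. (2025) bound the utility lost by such methods, with bounds that diverge as the labeler becomes noiseless.

Our solution concept is a form of performative stability (Mandal et al., 2023). The algorithm uses the per-state experts method of Even-Dar et al. (2009), and the passage from equilibria to no-regret play follows Roughgarden (2015). We know of no earlier bound on time-to-goal for rewards learned from hindsight comparisons.

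## 2 Problem Setting

Consider a finite MDP with non-goal states $\mathcal S$, actions $\mathcal A$, a terminal goal $g$, a start distribution $\mu$ on $\mathcal S$, and a discount factor $\gamma\in(0,1]$. Costs and values vanish at $g$. Write $P_af(s)$ and $P_\pi f(s)$ for the expectation of $f$ at the next state. Policies are stationary and may be randomized. Unless stated otherwise they are *proper*, meaning that they reach $g$ almost surely from every state.

Let $T^*(s)$ be the least expected time from $s$ to $g$. One proper policy $\pi^*$ attains it at all states (Bertsekas & Tsitsiklis, 1991). Put $T^*=\mathbb E_{s\sim\mu}T^*(s)$ and $D=\max_sT^*(s)$.

For a policy $\pi$, let $\tau_s$ be the time to the goal from $s$, and let $\tau,\tau'$ be independent episode lengths from $\mu$. Set $S(n)=\mathbb P(\tau\ge n)$ for $n\ge1$, with the convention $S(n)=0$ for $n\le0$. With $\ell(n)=\sum_{t=0}^{n-1}\gamma^t$, define
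$$T=\mathbb E\tau,\qquad C=\mathbb E\,\ell(\tau),\qquad B=\mathbb E\min(\tau,\tau')=\sum_nS(n)^2 .$$
We call $B$ the *best-of-two time*. It controls the success rate at every deadline, since $\mathbb P(\tau\ge n)\le\sqrt{B/n}$.

**Labels.** Two steps are drawn independently and uniformly from an infinite buffer of episodes of $\pi$. Their states $s,s'$ follow the normalized visitation distribution $\rho$. The label is $y=1$ if the first step has less time remaining, $y=0$ if it has more, and $y=\frac12$ on a tie. A tabular model $\hat r$ is fit with the loss
$$\mathcal L(\hat r)=-\mathbb E\big[y\log\mathrm{sigmoid}(\hat r(s)-\hat r(s'))+(1-y)\log\mathrm{sigmoid}(\hat r(s')-\hat r(s))\big].$$

**Self-consistency.** A *gauge* turns the fit into a cost $c$, the negative of the reward. Its value under $\pi$ is
$$W(s)=\mathbb E\sum_{t<\tau_s}\gamma^tc(s_t).$$
We call $\pi$ *self-consistent* if, at every $s$, each action it uses minimizes the *continuation value* $P_aW(s)$. Neither relabeling nor policy improvement moves such a policy.

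This model idealizes ANCOR: labels are fresh and unlimited, pairs are uniform over stored steps, and the actor has no entropy bonus. Clips have length one and episodes have no time limit until Section 3.3.

## 3 Methodology

### 3.1 REWARD PLACING VIA THE LOSS RATE

Define the predicted loss rate
$$\hat b(s)=\sum_{s'}\rho(s')\,\mathrm{sigmoid}\big(\hat r(s')-\hat r(s)\big).$$
The Bradley-Terry model is generally misspecified here, and its logits may diverge. The loss rate is nevertheless recovered exactly.

**Lemma 3.1 (Calibration).** *As $\mathcal L(\hat r)\to\inf\mathcal L$, at every visited state $\hat b(s)$ converges to*
$$b(s)=\frac1T\,\mathbb E\sum_{j=1}^{\tau_s}w(j),\qquad w(j)=\frac{S(j-1)+S(j)}2. \tag{1}$$
*This is the probability that a step at $s$ loses to a random stored step, with ties counted as one half.*

We use (1) to define $b$ at all states. The *loss-rate gauge* is $c=b$. If all policies are proper, then $W$ is continuous in $\pi$, and a self-consistent policy exists by Kakutani's theorem.

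**Theorem 3.1 (Guarantee at every discount factor).** *Every policy that is self-consistent for the loss-rate gauge satisfies*
$$B\le T^*+\min\Big\{T^*,\frac1{1-\gamma}\Big\},\qquad T\le2T^*+2\,(1-\mathbb E\gamma^\tau)\,D .$$

In particular, the mean time satisfies $T\le 4D$ always, and $T\le2T^*$ when $\gamma=1$.

The mechanism is easiest to see for a nearly myopic learner. One step of delay raises the loss rate by at most $1/T$. Since the learner is greedy, no other action lowers it faster than $1/T$ per step in expectation. The loss rate at the start is about $B/T$, so every policy needs about $B$ steps or more to bring it to zero. The next two lemmas extend this argument to all $\gamma$.

**Lemma 3.2 (Drift).** *Let $c(s)=\lambda\,\mathbb E\sum_{j=1}^{\tau_s}w(j)$ for any $\lambda>0$ and any summable $w\ge0$. Put $v(n)=\sum_{j=1}^n\gamma^{n-j}w(j)$ and $\langle S,v\rangle=\sum_nS(n)v(n)$. Then*
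$$\mathbb E_\mu W=\lambda\langle S,v\rangle,\qquad W-P_\pi W\le\lambda\|v\|_\infty .$$
*If $\pi$ is self-consistent, then $W(s)\le\lambda\|v\|_\infty T^*(s)$ for all $s$, and hence*
$$\langle S,v\rangle\le\|v\|_\infty T^*. \tag{2}$$

**Lemma 3.3 (Self-comparison).** *For the weights in (1), $\|v\|_\infty\le C$ and $\langle S,v\rangle\ge CB/2$.*

Together they give $B\le2T^*$. All proofs are in Appendix A.

### 3.2 REACHING THE GUARANTEE

The learner need not converge to a self-consistent policy. It suffices to have small regret at each state, provided that each round's reward is scaled by $T/C$. This scale depends only on episode lengths.

**Algorithm 1** FINE-TUNING WITH THE LOSS-RATE GAUGE

**Require:** rounds $K$, step size $\eta$. **Init:** $\pi_1$ uniform.

For $k=1,\dots,K$:

1. Run $\pi_k$, fit $\hat r$ to its comparisons, and compute the loss rate $b_k$.
2. Let $Z_k$ be the value of $\pi_k$ for the cost $(T_k/C_k)\,b_k$.
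3. Set $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp(-\eta P_aZ_k(s))$.

**Theorem 3.2 (Algorithmic guarantee).** *Suppose that every state is reachable and that all policies have expected time at most $\overline T$ from every state. With exact evaluation and $\eta=\sqrt{8\ln|\mathcal A|/K}\,/\,\overline T$,*
$$\frac1K\sum_{k=1}^KB(\pi_k)\le2T^*\Big(1+\overline T\sqrt{\frac{\ln|\mathcal A|}{2K}}\Big).$$

### 3.3 ABSTENTIONS, LONGER CLIPS AND FAILURES

We relax three assumptions, one at a time.

**(a) Noisy or abstaining teacher.** Suppose that a step whose remaining time exceeds the other's by $d$ loses with probability $\mathbb P(\xi\le d)$, where $\xi$ is an integer random variable and abstentions count as one half. For example, a teacher who abstains whenever $|d|\le\delta$ has $\mathbb E|\xi|=\delta+\frac12$. The cost is the loss rate minus that of a step with no time remaining.

**(b) Clips of length $H$.** Let the clips be all windows of $H$ time slots that meet an episode, with slots outside the episode left blank. The teacher ranks clips by the time from their first slot to the goal. The model scores a clip by summing $\hat r$. The cost of $s$ is the predicted loss rate of clips, averaged with weights equal to their numbers of visits to $s$, minus $\frac{H-1}{2(T+H-1)}$.

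**(c) Failed episodes.** After each step that does not reach the goal, the episode is cut with probability $\theta\in(0,1)$. All steps of cut episodes tie for last place, as in ANCOR. The cost is the loss rate, values refer to the uncut dynamics, and $\pi$ may be improper.

**Proposition 3.1.** *Let $\gamma<1$ and let $\pi$ be self-consistent.*

- *In (a), $B\le T^*+\frac\gamma{1-\gamma}+\mathbb E|\xi|$.*
- *In (b), $B\le T^*+\frac1{1-\gamma}$. If all episodes last at least $H$ steps, then also $B\le3T^*$.*
- *In (c), $\mathbb P(\mathrm{cut})^2\le2\theta\big(2T^*+\frac1{1-\gamma}\big)$.*

## 4 WORST-CASE INSTANCES

We first show that Theorem 3.1 is sharp. We then compare it with two better-informed learners, one that observes the true reward and one that observes remaining times. The true reward is a constant penalty per step plus a terminal bonus, so its return is an increasing affine function of $\mathbb E\gamma^\tau$.

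**Proposition 4.1.** *For all large $N$, there are MDPs with the following properties.*

1. **Factor two.** *At $\gamma=1$, a policy that is self-consistent for the loss rate has $B\ge(2-1/N)\,T^*$.*
2. **Square-root tail.** *At any fixed $\gamma<1$, such a policy has $\mathbb P(\tau>N)=\sqrt{(1-\gamma)/(8N)}$, although $T^*\le2$.*
3. **True reward.** *At any fixed $\gamma<1$, the optimal policy for the true reward has $B\ge\frac12\gamma^{2-N}$, although $D\le N$.*
4. **Measured times.** *At $\gamma=1$, a policy that is self-consistent for $c(s)=\mathbb E\tau_s$ has $B=N$, although $T^*=2$.*

Item 2 explains the choice of $B$. When $\gamma<1$, no function of $T^*$ bounds $\sum_nS(n)^p$ for any $p<2$, including the mean $p=1$.

### 4.1 Ablation Study

**Reward gauge.** The next result covers the critic gauge, however accurate the critic is.

**Theorem 4.1 (No affine gauge repairs the logits).** *Fix $\gamma<1$. For all large $N$, there is an MDP with three non-goal states and $T^*\le\frac2{\gamma(1-\gamma)}$ that has a policy with $B\ge N/8$. This policy is self-consistent for the reward $\alpha\hat r+\beta$ for every $\alpha\ge0$ and $\beta\in\mathbb R$, where $\hat r$ minimizes $\mathcal L$. Its action is strictly preferred when $\alpha>0$.*

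**Link function.** A *link* is a function $\phi:[0,1]\to\mathbb R$ whose difference quotients lie in some interval $[m,M]\subset(0,\infty)$. Call it *safe at $\gamma$* if $B/T^*$ is bounded over all MDPs and all policies that are self-consistent for $c=\phi\circ b$.

**Theorem 4.2 (Safe links).** *For each $\gamma<1$, a link is safe if and only if it is convex and $\phi(0)=0$. In that case $B\le2(M/m)T^*$. The only links that guarantee $B\le2T^*$ at every $\gamma\in(0,1]$ are the positive multiples of the identity.*

Thus any fixed nonzero offset destroys the guarantee.

## 5 Conclusion

Hindsight comparisons keep a learner's best-of-two time within a factor two of the optimal expected time, whatever its horizon. This holds for the loss rate with zero offset and fails for every affine gauge on the logits. Our results concern time-to-goal in a tabular model with unlimited labels. They do not address the early stability of a pretrained critic, which is the purpose of the critic gauge. Finite budgets and actively selected pairs remain open.

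## A MISSING PROOFS

### A.1 Proof of Lemma 3.1

Let $X$ be the remaining time of a random stored step. An episode contains exactly one step with remaining time $n$ if $\tau\ge n$, and none otherwise. Hence $\mathbb P(X=n)=S(n)/T$, and a step with remaining time $n$ loses with probability
$$u(n):=\mathbb P(X<n)+\tfrac12\mathbb P(X=n)=\frac1T\sum_{j=1}^nw(j).$$
By the Markov property, a stored step at $s$ has remaining time distributed as $\tau_s$. Its probability of losing is therefore $b(s)$.

Differentiating gives $\partial\mathcal L/\partial\hat r(s)=2\rho(s)\big(b(s)-\hat b(s)\big)$. The Hessian of $\mathcal L$ is bounded, so $\|\nabla\mathcal L\|^2=O(\mathcal L-\inf\mathcal L)$. The claim follows. □

### A.2 Proof of Lemma 3.2

By the Markov property and the substitution $n=t+j$,
$$W(s)=\lambda\,\mathbb E\sum_{t<\tau_s}\gamma^t\sum_{j=1}^{\tau_s-t}w(j)=\lambda\,\mathbb E\sum_{n=1}^{\tau_s}v(n).$$
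Averaging over $\mu$ gives the first claim. The same formula with $\tau_s-1$ in place of $\tau_s$ gives $P_\pi W(s)$, so
$$W(s)-P_\pi W(s)=\lambda\,\mathbb E[v(\tau_s);\tau_s<\infty]\le\lambda\|v\|_\infty .$$
When $\gamma<1$, $v$ is summable, and these identities also hold for improper $\pi$.

Self-consistency gives $P_\pi W\le P_{\pi^*}W$, hence $W\le\lambda\|v\|_\infty+P_{\pi^*}W$ on $\mathcal S$. Iterating along the proper policy $\pi^*$ yields $W(s)\le\lambda\|v\|_\infty T^*(s)$. □

### A.3 Proof of Lemma 3.3

Let $f(n)=\sum_{j=1}^n\gamma^{n-j}S(j)$, so that $v(n)=\frac12(f(n)+f(n-1))$. Each $f(n)$ is the expectation of a sum of at most $\tau$ powers of $\gamma$ with distinct nonnegative exponents. Thus $f(n)\le C$, which proves the first claim.

Next,
$$2\langle S,v\rangle=\sum_{j\le n}\gamma^{n-j}S(n)S(j)+\sum_{j<n}\gamma^{n-1-j}S(n)S(j)\ \ge\ \sum_nS(n)\sum_j\gamma^{|n-j|}S(j).$$
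The inner sum equals $\mathbb E\sum_{j=1}^\tau\gamma^{|n-j|}$. On the event $\tau\ge n$, the terms with $j\le n$ add up to $\ell(n)$, and each term with $j>n$ is at least $\gamma^{j-1}$. The inner sum is therefore at least
$$\mathbb E\big[\mathbb 1\{\tau\ge n\}\,\ell(\tau)\big]\ge S(n)\,C,$$
because two nondecreasing functions of $\tau$ have nonnegative covariance. Summing over $n$ gives $2\langle S,v\rangle\ge CB$. □

### A.4 Proof of Theorem 3.1

Lemma 3.3 and (2) give $B\le2T^*$.

For the additive bound, let $\gamma<1$. We treat any weights of the form $w(j)=\mathbb E\,S(j-\xi)$ with $\xi$ an integer random variable. The weights in (1) correspond to $\xi$ uniform on $\{0,1\}$. Since $w\le1$, we have $\|v\|_\infty\le1/(1-\gamma)$, and (2) gives
$$T^*\ge(1-\gamma)\sum_{t\ge0}\gamma^t\sum_{j\ge1}S(j+t)\,w(j). \tag{3}$$
Fix $t$ and a value of $\xi$, with positive and negative parts $\xi^+$ and $\xi^-$. For $j>\xi^+$, both $j+t$ and $j-\xi$ lie between $1$ and $j+t+\xi^-$. By monotonicity of $S$ on the positive integers,
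$$\sum_{j\ge1}S(j+t)S(j-\xi)\ge\sum_{n>t+|\xi|}S(n)^2\ge B-t-|\xi| .$$
Substituting into (3),
$$B\le T^*+\frac\gamma{1-\gamma}+\mathbb E|\xi| . \tag{4}$$
With $\mathbb E|\xi|=\frac12$, this is at most $T^*+1/(1-\gamma)$.

For the mean, symmetry of the comparison gives $\mathbb E_\rho b=\frac12$. Lemmas 3.2 and 3.3 give $W(s)\le(C/T)\,T^*(s)$. Summing $b=W-\gamma P_\pi W$ over an episode,
$$\frac T2=\mathbb E_\mu W+(1-\gamma)\,\mathbb E\sum_{1\le t<\tau}W(s_t)\le\frac CT\,T^*+(1-\gamma)\,CD .$$
Finally, $C\le T$ and $(1-\gamma)C=1-\mathbb E\gamma^\tau$. □

### A.5 Proof of Theorem 3.2

Each $\pi_k$ has full support, so it visits every state. Lemmas 3.2 and 3.3 give $Z_k-P_{\pi_k}Z_k\le1$ and $\mathbb E_\mu Z_k\ge B(\pi_k)/2$. The first inequality implies $0\le Z_k\le\overline T$.

For losses in $[0,\overline T]$, exponential weights with the stated step size has average regret at most $\varepsilon=\overline T\sqrt{\ln|\mathcal A|/(2K)}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Applied at each state, this gives
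$$\frac1K\sum_k\big(P_{\pi_k}Z_k-P_{\pi^*}Z_k\big)\le\varepsilon .$$
The average $\overline Z=\frac1K\sum_kZ_k$ therefore satisfies $\overline Z\le1+\varepsilon+P_{\pi^*}\overline Z$. Iterating along $\pi^*$ gives $\mathbb E_\mu\overline Z\le(1+\varepsilon)T^*$. □

### A.6 Proof of Proposition 3.1

**(a)** A step with remaining time $n$ loses with probability $\mathbb P(X+\xi\le n)$, where $\xi$ is independent of $X$. Subtracting the value at $n=0$ leaves $\frac1T\sum_{j=1}^n\mathbb E\,S(j-\xi)$. Hence (4) applies.

**(b)** Put $T'=T+H-1$. The remaining time $X$ of a random clip satisfies $\mathbb P(X=n)=\mathbb P(\tau+H-1\ge n)/T'$ for $n\ge1$. Again let $u(n)=\mathbb P(X<n)+\frac12\mathbb P(X=n)$.

The derivative of the loss in $\hat r(s)$ is twice the expected product of a clip's visits to $s$ and its true minus predicted loss rate. As in A.1, it vanishes in the limit. A step with remaining time $n$ lies in clips with remaining times $n,\dots,n+H-1$. The weighted average of predicted loss rates therefore tends to $\mathbb E\,u(\tau_s+J)$, with $J$ independent and uniform on $\{0,\dots,H-1\}$.

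Let $S_H$ and $w_H$ be defined like $S$ and $w$, with $\tau+J$ in place of $\tau$. Since $H-1-J$ has the law of $J$,
$$T'\,\mathbb E\,u(1+J)=\frac H2,\qquad T'\,\mathbb E\big[u(n+J)-u(n-1+J)\big]=w_H(n)\quad(n\ge2).$$
After the stated subtraction, the cost has the form in Lemma 3.2, with weights $w_H$.

We have $w\le w_H\le1$, so (3) still holds with $w$, and the additive bound follows. Likewise $\langle S,v\rangle\ge CB/2$, and the argument of A.3 gives $\|v\|_\infty\le\mathbb E\,\ell(\tau+J)$. If $\tau\ge H$, then $\ell(\tau+J)\le(1+J/H)\,\ell(\tau)$, so $\|v\|_\infty\le\frac32C$. Now (2) gives $B\le3T^*$.

**(c)** Let $\tilde\tau$ be the recorded length of an episode, and put
$$\tilde T=\mathbb E\tilde\tau,\qquad R(n)=\mathbb P(\tilde\tau\ge n)=(1-\theta)^{n-1}S(n),\qquad h(n)=\mathbb P(\text{success},\ \tilde\tau\ge n).$$
Give steps of cut episodes remaining time $X=\infty$. Then $\mathbb P(X=n)=h(n)/\tilde T$ for finite $n$. Define $u$ from $X$ as before, and let $e(n)=\tilde T\,(u(\infty)-u(n))$.

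A step whose uncut continuation lasts $n$ steps loses with probability $u(\infty)-(1-\theta)^{n-1}e(n)/\tilde T$. So Lemma 3.2 applies with $\lambda=1/\tilde T$, $w(1)=h(1)/2$, and
$$w(j)=(1-\theta)^{j-2}\Big[\frac{h(j-1)+h(j)}2+\theta e(j)\Big]\qquad(j\ge2).$$

For $j\ge2$ we have $\theta e(j)\le\theta(\tilde T-h(1))=\mathbb P(\text{cut})=1-h(1)$. Thus $w\le1$, and (3) holds. In the other direction,
$$2\theta e(j)\ge\theta\tilde T\,\mathbb P(X\ge j)\ge\theta\sum_{n\ge j}R(n)\ge\mathbb P(\text{cut},\ \tilde\tau\ge j)=R(j)-h(j).$$
Hence $w(j)\ge\frac12(1-\theta)^{j-2}R(j)$, and so $S(j+t)w(j)\ge\frac12R(j+t)^2$ for $j\ge2$. The inner sum in (3) is then at least $\frac12\big(\sum_nR(n)^2-t-1\big)$, which gives
$$\sum_nR(n)^2\le2T^*+\frac1{1-\gamma}.$$
If two independent episodes are both cut, then for some $n$ both last at least $n$ steps and one is cut at step $n$. Therefore $\mathbb P(\text{cut})^2\le2\theta\sum_nR(n)^2$. □

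### A.7 Proof of Proposition 4.1

A *corridor* consists of states $x_j$ with an action leading to $x_{j-1}$, where $x_0=g$.

**1.** Start at $x_N$. Give this state a second action that reaches $g$ with probability $q$ and otherwise stays. Under the policy that walks down the corridor, $b(x_j)=(j-\frac12)/N$ and $W(x_j)=j^2/(2N)$. Walking is self-consistent when $W(x_{N-1})\le(1-q)W(x_N)$. This holds for $q=(2N-1)/N^2$. Then $B=N$ and $T^*\le1/q$.

**2.** At the start, one action leads to $x_1$, so $T^*\le2$. The other leads to $g$, $x_1$ and $x_N$ with probabilities $\frac12$, $\frac12-q$ and $q=\sqrt{(1-\gamma)/(8N)}$. Under the second action, $T\le2+qN$, $W(x_1)=1/(2T)$ and $W(x_N)\le1/(1-\gamma)$. It is self-consistent if $4q(2+qN)\le1-\gamma$, which holds for large $N$.

**3.** At the start, one action leads to $x_{N-1}$ and gives $\mathbb E\gamma^\tau=\gamma^N$. The other reaches $g$ with probability $q=\gamma^{N-2}$ and otherwise stays. It gives $\mathbb E\gamma^\tau\ge\gamma^{N-1}$, so it is optimal. Its best-of-two time is $1/(2q-q^2)\ge1/(2q)$.

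**4.** At the start, one action leads to $x_{N-1}$. The other leads to $x_{N^2}$ with probability $N^{-2}$ and otherwise to $g$, so $T^*=2$. Here $W(x_j)=j(j+1)/2$. The continuation values are $N(N-1)/2$ and $(N^2+1)/2$, so the first action is preferred. □

### A.8 Proof of Theorem 4.1

The states are the start $z$, a state $o_1$ that leads to $g$, and a state $o_2$ that reaches $g$ with probability $1/N$ and otherwise stays. At $z$, the action *gamble* leads to $o_1$ or $o_2$ with equal probability. The action *retry* reaches $g$ with probability $\kappa$ and otherwise stays. Let $\pi$ gamble. Two episodes both enter $o_2$ with probability $\frac14$, so $B\ge N/8$.

*The fit.* Each of $z$ and $o_1$ has expected label strictly between $0$ and $1$ against $o_2$, so $\mathcal L$ has a minimizer. As $N\to\infty$, we have $\rho(o_2)\to1$, $b(o_1)\to0$ and $b(z)\to\frac14$. Lemma 3.1 gives $\mathrm{sigmoid}(\hat r(o_2)-\hat r(s))=b(s)+o(1)$. Hence
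$$\hat r(o_1)-\hat r(o_2)\to\infty,\qquad \hat r(z)-\hat r(o_2)\to\ln3 .$$
The cost is $\alpha(\hat r(z)-\hat r)$ plus a constant. Values are linear in the cost, so we treat the two parts separately.

*The constant part.* Let $G=\frac12(\gamma+\mathbb E\gamma^{\tau_{o_2}})\in[\gamma/2,1)$, and choose
$$\kappa=\frac{(1-\gamma)G}{1-\gamma G}\ge\frac{\gamma(1-\gamma)}2 .$$
Then $T^*\le1/\kappa$. For unit cost, the two continuation values are $(1-G)/(1-\gamma)$ and $(1-\kappa)(1-\gamma G)/(1-\gamma)$. They are equal, so the constant has no effect.

*The logit part.* For the cost $\hat r(z)-\hat r$, gambling has continuation value
$$\Lambda=\tfrac12\big(\hat r(z)-\hat r(o_1)\big)+\tfrac12\big(\hat r(z)-\hat r(o_2)\big)\,\mathbb E\,\ell(\tau_{o_2})\to-\infty .$$
Retrying has continuation value $(1-\kappa)\gamma\Lambda$, which exceeds $\Lambda$ once $\Lambda<0$. □

### A.9 Proof of Theorem 4.2

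**Sufficiency.** Since $\phi(0)=0$, the identity $c=\phi\circ b$ also holds at $g$. By (1), $b\ge P_\pi b$. Jensen's inequality gives
$$c-P_\pi c\le\phi(b)-\phi(P_\pi b)\le M(b-P_\pi b).$$
Also $c\ge mb$. Apply the positive operator $\sum_t\gamma^tP_\pi^t$ to both inequalities. By Lemmas 3.2 and 3.3, the value $W$ of $c$ satisfies $W-P_\pi W\le MC/T$ and $\mathbb E_\mu W\ge mCB/(2T)$. Iterating along $\pi^*$ as in A.2 gives $B\le2(M/m)T^*$.

**Necessity.** Give the start state an action *slow* that leads to $x_N$ with probability $N^{-1/4}$ and otherwise to $x_{\lfloor\sqrt N\rfloor}$. A policy that uses it has $B\ge\sqrt N$ and $T=N^{3/4}+O(\sqrt N)$. Uniformly in $n$,
$$u(n)=\min(n/N,1)+O(N^{-1/4}).$$
Consequently $W(x_j)\to\phi(p)/(1-\gamma)$ whenever $j\to\infty$ and $j/N\to p$. In particular, the continuation value of *slow* tends to $\phi(0)/(1-\gamma)$. It remains to add an action *fast* that has a larger limiting continuation value and keeps $T^*$ bounded.

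If $\phi(0)<0$, let *fast* lead to $g$. Its continuation value is $0$, and $T^*=1$.

Otherwise, either $\phi(0)>0$, or $\phi(0)=0$ and $\phi$ is not convex. Let $\phi_0$ equal $\phi$ on $(0,1]$, with $\phi_0(0)=0$. In both cases there is a two-valued random variable $Y\in[0,1]$, with mean $p>0$, such that
$$\mathbb E\,\phi_0(Y)<\phi(p).$$
In the first case, take $Y$ Bernoulli with a small mean. In the second, this is the definition of non-convexity. Put $\Lambda=\mathbb E\,\phi_0(Y)/(1-\gamma)$.

Add a state $z$ with two actions. *Gamble* leads to $x_{\lfloor YN\rfloor}$. *Retry* reaches $g$ with probability $\kappa$ and otherwise stays. Under gambling, $b(z)\to p$, the continuation value tends to $\Lambda$, and
$$W(z)\to\phi(p)+\gamma\Lambda>\Lambda .$$
Fix $\kappa>0$ such that $(1-\kappa)(\phi(p)+\gamma\Lambda)>\Lambda$. Gambling is then strictly preferred for large $N$.

Let *fast* lead to $z$ through $k$ single-action states. Their loss rates tend to $p$, so the continuation value of *fast* tends to $\ell(k)\phi(p)+\gamma^k(\phi(p)+\gamma\Lambda)$. Since $\phi(p)>\phi(0)$, this exceeds $\phi(0)/(1-\gamma)$ for some fixed $k$. The policy that chooses *slow* and *gamble* is therefore self-consistent for large $N$, while $T^*\le1+k+1/\kappa$.

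All these preferences are strict. They persist if $\mu$ is perturbed slightly so that every state is visited.

**Uniqueness.** A link with factor two at every $\gamma$ is safe, so it is convex with $\phi(0)=0$. At $\gamma=1$, use the first instance of A.7 with $q=c(x_N)/W(x_N)$. Walking is self-consistent, and
$$\frac B{T^*}\ge Nq\ \longrightarrow\ \frac{\phi(1)}{\int_0^1\phi(x)\,dx}.$$
Convexity gives $\phi(x)\le x\phi(1)$, so this limit exceeds $2$ unless $\phi$ is linear. Linear links attain the factor two by Theorem 3.1. □
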